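# A short proof of the formula for the weak sequential closure of decomposable sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehlitz and Wachsmuth characterized the weak sequential closure of a closed, decomposable subset of $L^p(\mathfrak m;\mathbb R^q)$, $1<p<\infty$, over a complete, σ-finite, separable, and nonatomic measure space as the domain of a convex integral functional. We give a short, elementary proof of their theorem. Each member of the approximating sequence comes from one countable partition, which controls its norm and finitely many test functions simultaneously. The proof uses neither Lyapunov's convexity theorem nor any prior description of the weak closure.

**Keywords:** Castaing representation, decomposable set, Lebesgue spaces, weak sequential closure

**MSC:** 49J53, 28B20, 49J45

## 1 Introduction

A pointwise constraint, given by a measurable set-valued map $C\colon\Omega\rightrightarrows\mathbb R^q$ with nonempty, closed images, defines the set

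$$\mathbb C:=\{u\in L^p(\mathfrak m;\mathbb R^q)\mid u(\omega)\in C(\omega)\text{ f.a.a. }\omega\in\Omega\}.\tag{1}$$

Here, $p\in(1,\infty)$, and $(\Omega,\Sigma,\mathfrak m)$ is complete, σ-finite, separable, and nonatomic. Every nonempty, closed, decomposable set has this form, see [Hiai and Umegaki, 1977, Theorem 3.1]. If the images of $C$ are not convex, weak limits of sequences from $\mathbb C$ may violate the constraint. These limits were identified in [Mehlitz and Wachsmuth, 2017, Theorem 3.8]:

$$\operatorname{cl}_w^{\rm seq}\mathbb C=\{v\in L^p(\mathfrak m;\mathbb R^q)\mid\Gamma_C(v)<+\infty\}.\tag{2}$$

The functional $\Gamma_C$ integrates the least $p$-th moment with which $v(\omega)$ can be written as a convex combination of points of $C(\omega)$.

The harder inclusion in (2) is "⊃". The original proof selects optimal weights and points measurably. It then approximates the weights by characteristic functions, using the description of the weak closure from [Papageorgiou and Kyritsi-Yiallourou, 2009, Proposition 6.4.19]. Since the selected points need not be $p$-integrable, the approximation is refined by a measure estimate and repeated on a dyadic decomposition indexed by $(\mathbb Z\cup\{-\infty\})^{q+1}$. Finally, the pieces are joined by a norm estimate and density arguments.

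We replace all these steps by Lemma 3.3, which needs only that a set can be divided in prescribed proportions with respect to a finite nonatomic measure. Two observations make this possible. First, approximate convex combinations can be described by rational data, so countably many cells suffice and the weights can be constant on each cell. Second, the $p$-th moment can be treated as one more coordinate next to the test functions. Integrability and the norm bound then follow from the same estimate as weak convergence. The only measurable selections needed are those in a Castaing representation of the given map $C$.

The ingredients have classical precedents. Replacing functions by constants on cells and dividing the cells proportionally is the device behind chattering controls and approximate forms of Lyapunov's theorem, cf. Uhl [1969], Artstein and Burns [1975], and Hiai and Umegaki [1977]. Lemma 3.3 is a version of this device without integrability assumptions. Lemma 3.1 is known, see [Rockafellar and Wets, 1998, Proposition 2.31, Corollary 3.47] and [Mehlitz and Wachsmuth, 2017, Section 3.1]. We prove it by homogenization, in the spirit of [Rockafellar, 1970, Section 17]. The inclusion "⊂" is the usual combination of the lemmas of Mazur and Fatou. Finally, (2) is closely related to relaxation theorems for integral functionals, see Ekeland and Temam [1976] and Buttazzo [1989]. We use no such theorem, since it would contain the approximation to be constructed. Our contribution is the short direct proof.

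Section 2 fixes the notation and lists the standard facts that we use. Section 3 contains the proof of (2), followed by two by-products.

## 2 Notation

### Basic notation

We write $|\cdot|$ for the Euclidean norm, $\mathbb R_0^+:=[0,\infty)$, and

$$\Delta_N:=\Big\{\lambda\in(\mathbb R_0^+)^N\ \Big|\ \sum_{j=1}^N\lambda_j=1\Big\}.$$

The convex hull and the closed convex hull of a set $A$ are $\operatorname{conv}A$ and $\overline{\operatorname{conv}}\,A$. Its norm closure and weak closure are $\operatorname{cl}A$ and $\operatorname{cl}_wA$. The set $\operatorname{cl}_w^{\rm seq}A$ consists of the weak limits of sequences from $A$. The norm of $L^p(\mathfrak m;\mathbb R^q)$ is $\|\cdot\|$, and $\langle\cdot,\cdot\rangle$ is the pairing with $L^{p'}(\mathfrak m;\mathbb R^q)$, where $1/p+1/p'=1$.

We use that compact subsets of $\mathbb R^d$ have compact convex hulls. We also use Mazur's lemma: the weak limit of a sequence is a norm limit of convex combinations of its members.

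### Measures and measurability

A measure space is *separable* if its Lebesgue spaces with finite exponents are separable. It is *nonatomic* if every set of positive measure is a disjoint union of two sets of positive measure. A set-valued map $C$ is *measurable* if $\{\omega\mid C(\omega)\cap O\ne\varnothing\}\in\Sigma$ for all open sets $O$. We need two textbook facts.

* **Castaing representation** [Rockafellar and Wets, 1998, Theorem 14.5]. A map $C\colon\Omega\rightrightarrows\mathbb R^q$ with nonempty, closed images is measurable if and only if there are measurable functions $c_j\colon\Omega\to\mathbb R^q$ with
$$C(\omega)=\operatorname{cl}\{c_j(\omega)\mid j\in\mathbb N\}\qquad\forall\omega\in\Omega.\tag{3}$$

* **Sierpiński's theorem** [Bogachev, 2007, Corollary 1.12.10]. A finite nonatomic measure $\nu$ takes every value in $[0,\nu(B)]$ on the measurable subsets of a measurable set $B$. Hence, for $\lambda\in\Delta_N$, the set $B$ can be partitioned into sets of measures $\lambda_1\nu(B),\dots,\lambda_N\nu(B)$.

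## 3 The weak sequential closure for nonatomic measures

From now on, we fix $p\in(1,\infty)$, a measurable map $C$ with nonempty, closed images, and functions $c_j$ as in (3). The set $\mathbb C$ is given by (1) and may be empty. Excluding empty images loses nothing: null sets can be discarded, and if $C(\omega)=\varnothing$ on a set of positive measure, both sides of (2) are empty.

### 3.1 The auxiliary function

Following Mehlitz and Wachsmuth [2017], we associate with a closed set $S\subset\mathbb R^q$ the function

$$\gamma_S(x):=\inf\Big\{\sum_{i=1}^{q+1}\lambda_i|y_i|^p\ \Big|\ \lambda\in\Delta_{q+1},\ y\in S^{q+1},\ \sum_{i=1}^{q+1}\lambda_iy_i=x\Big\},\tag{4}$$

where $\inf\varnothing=+\infty$. All we need to know about it is a description of its epigraph.

**Lemma 3.1.** *Let $S\subset\mathbb R^q$ be nonempty and closed. Then the convex set*

$$E_S:=\operatorname{conv}\{(y,|y|^p)\mid y\in S\}+(\{0\}\times\mathbb R_0^+)$$

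*is closed and equals $\operatorname{epi}\gamma_S:=\{(x,t)\in\mathbb R^q\times\mathbb R\mid\gamma_S(x)\le t\}$.*

*Proof.* Consider

$$K:=\Big\{\frac{(1,y,|y|^p)}{1+|y|^p}\ \Big|\ y\in S\Big\}\cup\{(0,0,1)\}\subset\mathbb R\times\mathbb R^q\times\mathbb R.$$

Since $p>1$, the fraction tends to $(0,0,1)$ as $|y|\to\infty$. Thus, $K$ and $\operatorname{conv}K$ are compact. The first and last coordinates sum to $1$ on $\operatorname{conv}K$, so $0\notin\operatorname{conv}K$. Consequently, the cone $Q:=\mathbb R_0^+\operatorname{conv}K$ is closed, and so is its slice $E_S=\{(x,t)\mid(1,x,t)\in Q\}$. By (4), we obtain $\operatorname{epi}\gamma_S\subset\operatorname{cl}E_S=E_S$.

For the converse, we show $\gamma_S(\sum_i\lambda_iy_i)\le\sum_i\lambda_i|y_i|^p$ for $\lambda\in\Delta_N$ and $y\in S^N$ by Carathéodory's reduction. For $N\le q+1$, this follows from (4). For $N>q+1$, there is $\mu\ne0$ with $\sum_i\mu_i=0$ and $\sum_i\mu_iy_i=0$. Choose its sign so that $\sum_i\mu_i|y_i|^p\le0$, and take the largest $s\ge0$ with $\lambda+s\mu\in\Delta_N$. One of the new weights vanishes, the barycenter is unchanged, and the $p$-th moment has not increased. The claim follows by induction on $N$. □

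For $v\in L^p(\mathfrak m;\mathbb R^q)$, we set

$$h_v(\omega):=\gamma_{C(\omega)}(v(\omega)),\qquad\Gamma_C(v):=\int_\Omega h_v\,\mathrm d\mathfrak m\in[0,+\infty].$$

To see that $h_v$ is measurable, let $\{e_k\}_{k\in\mathbb N}$ enumerate the functions $\sum_{j=1}^N\lambda_j(c_j,|c_j|^p)+(0,s)$ with $N\in\mathbb N$ and rational $\lambda\in\Delta_N$, $s\ge0$. Their values at $\omega$ are dense in $E_{C(\omega)}$. By Lemma 3.1, the set $\{h_v\le t\}$ equals $\{\inf_k|(v,t)-e_k|=0\}$, which is measurable for every $t\in\mathbb R$.

Since $h_v(\omega)=+\infty$ whenever $v(\omega)\notin\operatorname{conv}C(\omega)$, the functional $\Gamma_C$ is the one used by Mehlitz and Wachsmuth.

### 3.2 Proof of the characterization

**Assumption 3.2.** *The measure space $(\Omega,\Sigma,\mathfrak m)$ is complete, σ-finite, separable, and nonatomic.*

Nonatomicity enters only through the next lemma. The functions in it need not be integrable.

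**Lemma 3.3.** *Let $\mathfrak m$ be σ-finite and nonatomic, and let $\varepsilon>0$. Let $F_j\colon\Omega\to\mathbb R^d$, $j\in\mathbb N$, be measurable with*

$$0\in\overline{\operatorname{conv}}\,\{F_j(\omega)\mid j\in\mathbb N\}\qquad\forall\omega\in\Omega.$$

*Then there are a measurable function $J\colon\Omega\to\mathbb N$ and a countable partition $\mathcal P\subset\Sigma$ of $\Omega$ such that $F_J\colon\omega\mapsto F_{J(\omega)}(\omega)$ is integrable on each $B\in\mathcal P$ and*

$$\sum_{B\in\mathcal P}\Big|\int_BF_J\,\mathrm d\mathfrak m\Big|\le\varepsilon.\tag{5}$$

*Proof.* By σ-finiteness, there is a measurable $\rho\colon\Omega\to(0,\infty)$ with $\int_\Omega\rho\,\mathrm d\mathfrak m\le1/2$. The measure $\mathrm d\nu:=\rho\,\mathrm d\mathfrak m$ is finite and nonatomic.

For each finite tuple $a=(a_1,\dots,a_N)$ of vectors in $\mathbb Q^d$ which has a convex combination of norm less than $\varepsilon$, put

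$$A_a:=\{\omega\in\Omega\mid|F_j(\omega)/\rho(\omega)-a_j|<\varepsilon\text{ for }j=1,\dots,N\}.$$

These countably many measurable sets cover $\Omega$. Indeed, for given $\omega$, some finite convex combination of the vectors $F_j(\omega)/\rho(\omega)$ has norm less than $\varepsilon$, and this remains true for sufficiently close rational vectors. Removing overlaps gives a partition $\mathcal P$ of $\Omega$ into measurable sets $B_a\subset A_a$.

For each $a$, choose $\lambda\in\Delta_N$ with $|\sum_j\lambda_ja_j|<\varepsilon$. Partition $B_a$ into sets $B_{a,1},\dots,B_{a,N}$ with $\nu(B_{a,j})=\lambda_j\nu(B_a)$, and define $J:=j$ on $B_{a,j}$. Then $F_J/\rho$ is bounded on $B_a$, and

$$\Big|\int_{B_a}F_J\,\mathrm d\mathfrak m\Big|=\Big|\sum_{j=1}^N\int_{B_{a,j}}\Big(\frac{F_j}{\rho}-a_j\Big)\mathrm d\nu+\nu(B_a)\sum_{j=1}^N\lambda_ja_j\Big|\le2\varepsilon\,\nu(B_a).$$

Summation over $a$ yields (5). □

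We can now prove the theorem of Mehlitz and Wachsmuth.

**Theorem 3.4.** *Let Assumption 3.2 hold and let $p\in(1,\infty)$. Let $\mathbb C\subset L^p(\mathfrak m;\mathbb R^q)$ be a closed, decomposable set with associated map $C$ as in (1). Then*

$$\operatorname{cl}_w^{\rm seq}\mathbb C=\{v\in L^p(\mathfrak m;\mathbb R^q)\mid\Gamma_C(v)<+\infty\}.$$

*Proof.* "⊂": Let $u_n\in\mathbb C$ and $u_n\rightharpoonup v$. By Mazur's lemma, there are convex combinations $(w_k,t_k)$ of the pairs $(u_n,|u_n|^p)$ such that $w_k\to v$ in norm and, after passing to a subsequence, almost everywhere. For almost all $\omega$, the points $(w_k(\omega),t_k(\omega))$ lie in $E_{C(\omega)}$. Hence, Lemma 3.1 gives $h_v\le\liminf_kt_k$ almost everywhere. By Fatou's lemma,

$$\Gamma_C(v)\le\liminf_{k\to\infty}\int_\Omega t_k\,\mathrm d\mathfrak m\le\sup_{n\in\mathbb N}\|u_n\|^p<+\infty.\tag{6}$$

"⊃": Let $\Gamma_C(v)<+\infty$. After discarding a null set, $h_v$ is finite everywhere. By (3) and (4),

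$$(v(\omega),h_v(\omega))\in\overline{\operatorname{conv}}\,\{(c_j(\omega),|c_j(\omega)|^p)\mid j\in\mathbb N\}\qquad\forall\omega\in\Omega.\tag{7}$$

Let $\{g_i\}_{i\in\mathbb N}$ be dense in $L^{p'}(\mathfrak m;\mathbb R^q)$. For fixed $n\in\mathbb N$, define

$$F_j:=\big(|c_j|^p-h_v,\ g_1\cdot(c_j-v),\ \dots,\ g_n\cdot(c_j-v)\big).$$

At each $\omega$, the vectors $F_j$ are the images of the points $(c_j,|c_j|^p)$ under one affine map, which sends $(v,h_v)$ to $0$. By (7), we may therefore apply Lemma 3.3 with $\varepsilon=1/n$. Set

$$u_n(\omega):=c_{J(\omega)}(\omega)\in C(\omega).$$

The first coordinate in (5) gives

$$\sum_{B\in\mathcal P}\Big|\int_B|u_n|^p\,\mathrm d\mathfrak m-\int_Bh_v\,\mathrm d\mathfrak m\Big|\le\frac1n.$$

Since $|u_n|^p\ge0$ and $h_v$ is integrable, it follows that $u_n\in\mathbb C$ and

$$\big|\,\|u_n\|^p-\Gamma_C(v)\big|\le1/n.\tag{8}$$

In particular, each $g_i\cdot(u_n-v)$ is integrable on $\Omega$. The other coordinates in (5) now give $|\langle g_i,u_n-v\rangle|\le1/n$ for $i\le n$. The sequence $\{u_n\}$ is bounded by (8), and the $g_i$ are dense. Hence, $u_n\rightharpoonup v$. □

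The remaining statements are by-products and are not needed for the theorem. The original construction bounds $\|u_n\|^p$ by $2^{1+p}\,\Gamma_C(v)$, whereas (8) gives the best possible asymptotic value. We also recover [Mehlitz and Wachsmuth, 2017, Theorem 3.9] for closed sets.

**Corollary 3.5.** *Under the assumptions of Theorem 3.4, every $v\in\operatorname{cl}_w^{\rm seq}\mathbb C$ satisfies*

$$\Gamma_C(v)=\min\Big\{\liminf_{n\to\infty}\|u_n\|^p\ \Big|\ \{u_n\}\subset\mathbb C,\ u_n\rightharpoonup v\Big\}.$$

*Moreover, $\operatorname{cl}_w^{\rm seq}\mathbb C$ is convex and $\operatorname{cl}\operatorname{cl}_w^{\rm seq}\mathbb C=\operatorname{cl}_w\mathbb C$.*

*Proof.* Applying (6) to subsequences gives "≤", and (8) shows that equality is attained. By Lemma 3.1, $\Gamma_C$ is convex, so its domain $\operatorname{cl}_w^{\rm seq}\mathbb C$ is convex. The norm closure of this set is therefore weakly closed. It lies between $\mathbb C$ and $\operatorname{cl}_w\mathbb C$, and thus equals the latter. □

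**Remark 3.6.** Separability can be dropped by choosing the test functions recursively, as in the proof of the Eberlein–Šmulian theorem by Whitley [1967]. Given $u_1,\dots,u_{n-1}$, let $X_n:=\operatorname{span}\{u_k-v\mid k<n\}$. The unit sphere of $X_n$ is compact. Hence, starting from $G_0:=\{0\}$, we find a finite set $G_n\supset G_{n-1}$ in the unit ball of $L^{p'}(\mathfrak m;\mathbb R^q)$ with

$$\|x\|\le2\max_{g\in G_n}|\langle g,x\rangle|\qquad\forall x\in X_n.$$

Construct $u_n$ with the elements of $G_n$ in place of $g_1,\dots,g_n$.

Put $G:=\bigcup_nG_n$ and $X:=\operatorname{cl}\bigcup_nX_n$. Then $\|x\|\le2\sup_{g\in G}|\langle g,x\rangle|$ on $X$. Every weak limit of a subsequence of $\{u_n-v\}$ lies in $X$ and is annihilated by $G$, so it is zero. Boundedness and reflexivity yield $u_n\rightharpoonup v$.
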